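# A Short Proof of the Rates in the Bernstein–von Mises Theorem and for the Bayes Estimator of Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorems of Bishwal (2026) on the scalar parameter $\theta$ in $dY_t=b_t\,dt+\sqrt\theta\,\sigma_t\,dW_t$, when $(Y,\sigma)$ is observed on a grid of mesh $1/n$ in $[0,1]$. The coefficients are Itô processes satisfying moment bounds of all orders, the prior density is positive and locally Lipschitz, and the loss satisfies smoothness and integrability conditions on the compactified parameter space. We obtain the rate $n^{-1/2}$ in the Bernstein–von Mises theorem with moments, the bound $C/n$ for the distance between the quasi-Bayes and quasi maximum likelihood estimators, and a Berry–Esseen bound of order $n^{-1/2}$ for both. The first two results hold outside an event whose probability decays faster than any power of $n$. Misprints in the original likelihood and Bernstein–von Mises expansion are corrected. Neither Malliavin calculus nor large deviation theory for random fields is needed.

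*2020 Mathematics Subject Classification.* 60F05, 62F12, 62F15, 62M05.

*Key words and phrases.* Volatility, quasi-posterior distribution, Bayes estimator, Berry–Esseen inequality, Lindeberg's method.

## 1. Introduction and Preliminaries

A posterior distribution based on many observations is close to a normal law centered at the maximum likelihood estimator. For independent observations this Bernstein–von Mises theorem was established by Le Cam [8], and its accuracy was estimated by Hipp and Michel [5] and Strasser [14]. Strasser [13, 15] also compared Bayes and maximum likelihood estimators under general loss functions.

Bishwal [2] carried these questions over to volatility. His main results are a rate in the Bernstein–von Mises theorem, a bound on the difference of the two estimators, and a Berry–Esseen bound for the Bayes estimator (Theorems 2.5, 3.10 and 3.11 there). The argument adapts a chain of lemmas of Strasser and imports two substantial tools: the martingale expansion of Yoshida [17], which rests on Malliavin calculus, and the polynomial large deviation inequalities of Yoshida [18]. Expansions for more general statistics are given by Podolskij and Yoshida [11], again by Malliavin calculus.

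We reprove the three results as Theorems 2.2, 3.2 and 3.3, using two observations.

* The quasi-posterior depends on the data only through the quasi maximum likelihood estimator (QMLE). The Bayesian part of the problem is therefore a deterministic estimate for one explicit integral.
* The rescaled QMLE is a sum of squares, and these can be replaced one at a time by squares of normal variables. The leading error of each replacement is odd in the Brownian increment, so it has mean zero.

Theorem 2.5 of [2] is false as printed. We prove it with the likelihood, the observed information and one sign corrected. Remarks (1) and (2) explain these corrections and how we read the hypotheses.

The individual devices are known. The replacement method is due to Lindeberg [9], and Bolthausen [3] used the remaining summands as a smoothing kernel for martingales. Lemma 1.1 is the expansion of Milstein [10], and cancellation by parity is used for power variations by Barndorff-Nielsen et al. [1]. Section 2 is Laplace's method; for general deterministic error bounds see Kasprzak, Giordano and Broderick [6] and Katsevich [7]. The compactness step in Section 3 goes back to Wald [16]. The step we have not found elsewhere is to combine parity with replacement by *chi-square* variables. This gives the rate $n^{-1/2}$, without a logarithm, from a first order Taylor expansion.

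We now describe the model. Let $\Theta\subseteq(0,\infty)$ be open. Under $P_\theta$, $\theta\in\Theta$, let $W$ be an $(\mathcal F_t)$-Brownian motion and
$$dY_t=b_t\,dt+\sqrt\theta\,\sigma_t\,dW_t,\qquad t\in[0,1].$$
We assume throughout:

**(M)** With progressively measurable coefficients,
$$db_t=b^{[0]}_tdt+b^{[1]}_tdW_t,\quad d\sigma_t=\sigma^{[0]}_tdt+\sigma^{[1]}_tdW_t,\quad d\sigma^{[1]}_t=\sigma^{[1,0]}_tdt+\sigma^{[1,1]}_tdW_t .$$
For every $p<\infty$, the $L^p(P_\theta)$ norms of $b_t,\ b_t^{[0]},\ b_t^{[1]},\ 1/\sigma_t,\ \sigma_t^{[0]},\ \sigma_t^{[1]},\ \sigma_t^{[1,0]},\ \sigma_t^{[1,1]}$ are bounded uniformly in $t$ and in $\theta$ in compact subsets of $\Theta$.

Put $h=1/n$, $t_i=ih$ and $\Delta Y_i=Y_{t_i}-Y_{t_{i-1}}$. The quasi-log-likelihood and the QMLE are
$$\mathbb H_n(\phi)=-\frac12\sum_{i=1}^n\left\{\log(\phi\sigma_{t_{i-1}}^2)+\frac{(\Delta Y_i)^2}{h\phi\sigma_{t_{i-1}}^2}\right\},\qquad \widehat\theta_n=\sum_{i=1}^n\left(\frac{\Delta Y_i}{\sigma_{t_{i-1}}}\right)^2 .$$
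Let $I(\theta)=1/(2\theta^2)$, and let $\Phi$ be the standard normal distribution function. The letter $K$ denotes a compact subset of $\Theta$. Positive constants $C,c$, and the meaning of "large $n$", may depend on $K$ but not on $\theta\in K$ or on the data.

We quote two textbook inequalities. The first is the Burkholder–Davis–Gundy inequality [12, Ch. IV], which together with Minkowski's inequality gives
$$\Big\|\int_s^tH_u\,dW_u\Big\|_p\le C_p(t-s)^{1/2}\sup_{s\le u\le t}\|H_u\|_p,\qquad p\ge2. \tag{1.1}$$
The second is the Berry–Esseen theorem for i.i.d. sums [4, Ch. XVI]. If $Q_k$ is chi-square with $k\geq1$ degrees of freedom, it gives
$$\sup_x\big|P(Q_k\le k+x\sqrt{2k})-\Phi(x)\big|\le Ck^{-1/2}. \tag{1.2}$$
In particular, with $Q_0=0$,
$$\sup_yP(y\le Q_k\le y+1)\le C(k+1)^{-1/2},\qquad k\ge0. \tag{1.3}$$

Define
$$Z_i=\frac{W_{t_i}-W_{t_{i-1}}}{\sqrt h},\qquad X_i=\frac{\Delta Y_i}{\sqrt{\theta h}\,\sigma_{t_{i-1}}},\qquad S_i=\sum_{j\le i}X_j^2,$$
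so that $S_n=n\widehat\theta_n/\theta$. We write $O_L(h^a)$ for a random variable whose $L^p$ norm is at most $C_ph^a$ for every $p<\infty$, uniformly in $n$, $i$, the time variable and $\theta\in K$. By Hölder's inequality, these orders multiply.

**Lemma 1.1.** *Under (M) there are $\mathcal F_{t_{i-1}}$-measurable $\alpha_i,\beta_i=O_L(1)$ such that*
$$X_i^2-Z_i^2=2\sqrt h\,(\alpha_iZ_i+\beta_iZ_i^3)+O_L(h).$$

*Proof.* Let $s=t_{i-1}\le u\le t_i$. By (M) and (1.1), $b_u-b_s$ and $\sigma^{[1]}_u-\sigma^{[1]}_s$ are $O_L(h^{1/2})$. Hence
$$\sigma_u=\sigma_s+\sigma_s^{[1]}(W_u-W_s)+O_L(h).$$
Since $\int_s^{t_i}(W_u-W_s)\,dW_u=h(Z_i^2-1)/2$, another use of (1.1) gives
$$\Delta Y_i=b_sh+\sqrt{\theta h}\,\sigma_sZ_i+\tfrac12\sqrt\theta\,h\,\sigma_s^{[1]}(Z_i^2-1)+O_L(h^{3/2}).$$
Thus $X_i=Z_i+\sqrt h(\alpha_i+\beta_iZ_i^2)+O_L(h)$, where $\beta_i=\sigma_s^{[1]}/(2\sigma_s)$ and $\alpha_i=b_s/(\sqrt\theta\sigma_s)-\beta_i$. Squaring proves the lemma. □

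All later estimates are made on the event
$$\mathcal M_{n,\theta}=\{|\widehat\theta_n-\theta|\le n^{-1/4}\}.$$
For large $n$ and $\theta\in K$, on this event $\widehat\theta_n$ lies in a fixed compact subset of $\Theta$.

**Lemma 1.2.** *Under (M), $\sup_{\theta\in K}P_\theta(\mathcal M_{n,\theta}^c)=O(n^{-r})$ for every $r>0$.*

*Proof.* Apply (1.1) on $[0,1]$ with $H_u=2n(W_u-W_{t_{i-1}})$ for $t_{i-1}<u\le t_i$. This gives $\|\sum_i(Z_i^2-1)\|_p\le C_p\sqrt n$. Lemma 1.1 gives $\sum_i\|X_i^2-Z_i^2\|_p\le C_p\sqrt n$. Therefore $\|\widehat\theta_n-\theta\|_p\le C_pn^{-1/2}$, and Markov's inequality bounds the probability by $Cn^{-p/4}$. □

**Theorem 1.3.** *Under (M),*
$$\sup_{\theta\in K}\sup_{x\in\mathbb R}\Big|P_\theta\big\{(nI(\theta))^{1/2}(\widehat\theta_n-\theta)\le x\big\}-\Phi(x)\Big|\le Cn^{-1/2}.$$

*Proof.* Fix a $C^2$ function $g:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $a\in\mathbb R$ put $g_k(y)=Eg(y+Q_k-a)$. Since $g'$ and $g''$ vanish outside $[0,1]$, (1.3) gives, uniformly in $a$,
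$$\|g_k'\|_\infty+\|g_k''\|_\infty\le C(k+1)^{-1/2}. \tag{1.4}$$
The variable $Z_i$ is standard normal and independent of $\mathcal F_{t_{i-1}}$. So $E_\theta g_{n-i+1}(S_{i-1})=E_\theta g_{n-i}(S_{i-1}+Z_i^2)$, and telescoping gives
$$E_\theta g(S_n-a)-Eg(Q_n-a)=\sum_{i=1}^nE_\theta\big[g_{n-i}(S_{i-1}+X_i^2)-g_{n-i}(S_{i-1}+Z_i^2)\big].$$
By Taylor's formula, Lemma 1.1 and (1.4), the $i$-th bracket equals
$$2\sqrt h\;g_{n-i}'(S_{i-1}+Z_i^2)\,(\alpha_iZ_i+\beta_iZ_i^3)+(n-i+1)^{-1/2}\,O_L(h).$$
Given $\mathcal F_{t_{i-1}}$, the first term is an odd function of $Z_i$, so its mean is zero. Hence
$$|E_\theta g(S_n-a)-Eg(Q_n-a)|\le\frac Cn\sum_{k=1}^nk^{-1/2}\le Cn^{-1/2}.$$
Using this at $a$ and at $a-1$, we obtain
$$P(Q_n\le a-1)-Cn^{-1/2}\le P_\theta(S_n\le a)\le P(Q_n\le a+1)+Cn^{-1/2}.$$
Since $(nI(\theta))^{1/2}(\widehat\theta_n-\theta)=(S_n-n)/\sqrt{2n}$, the theorem follows from (1.2) and (1.3) with $a=n+x\sqrt{2n}$. □

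## 2. Rate of Convergence of the Quasi-Posterior Distribution

We need one condition on the prior $\Lambda$. It is condition (A3) of [2].

**(A)** $\Lambda$ is a probability measure on $\Theta$ with a positive, locally Lipschitz density $\lambda$.

The quasi-posterior is the probability measure $\mathcal R_n(d\phi)\propto e^{\mathbb H_n(\phi)}\Lambda(d\phi)$. When $\widehat\theta_n>0$,
$$\mathbb H_n(\phi)-\mathbb H_n(\widehat\theta_n)=-n\kappa(\phi/\widehat\theta_n),\qquad \kappa(x)=\tfrac12\big(\log x+x^{-1}-1\big).$$
Thus $\mathcal R_n=R_{n,\widehat\theta_n}$, where the nonrandom probability measures $R_{n,v}$, $v>0$, are given by
$$R_{n,v}(d\phi)\propto e^{-n\kappa(\phi/v)}\Lambda(d\phi).$$
The function $\kappa$ decreases on $(0,1]$, increases on $[1,\infty)$, and satisfies
$$\kappa(1+x)=x^2/4+O(|x|^3)\quad(x\to0),\qquad e^{2\kappa(x)}=xe^{1/x-1}\ge(1+x)/e. \tag{2.1}$$
Let $w_{n,v}$ be the density, under $R_{n,v}$, of
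$$u=\sqrt{n/2}\,(\phi-v)/v .$$

**Lemma 2.1.** *Assume (A), and fix $m\ge0$ and $\delta>0$. For all $v\in K$ and large $n$:*

*(a) $(1+\phi)^mR_{n,v}(d\phi)\le Ce^{-cn}\Lambda(d\phi)$ on $\{|\phi-v|>\delta\}$;*

*(b) $\displaystyle\int(1+|u|^m)\,|w_{n,v}(u)-\Phi'(u)|\,du\le Cn^{-1/2}$.*

*Proof.* Decreasing $\delta$ strengthens (a). We may therefore assume that the closed $\delta$-neighbourhood of $K$ lies in $\Theta$, and that $\kappa(\phi/v)\ge(\phi/v-1)^2/8$ when $v\in K$ and $|\phi-v|\le\delta$. Put $q(u)=e^{-n\kappa(\phi/v)}\lambda(\phi)/\lambda(v)$ for $\phi\in\Theta$, and $q(u)=0$ otherwise. Then $w_{n,v}=q/\int q$.

For $|\phi-v|\le\delta$ we have
$$n\kappa(\phi/v)\ge\frac{u^2}4,\qquad \Big|n\kappa(\phi/v)-\frac{u^2}2\Big|\le\frac{C|u|^3}{\sqrt n},\qquad \Big|\frac{\lambda(\phi)}{\lambda(v)}-1\Big|\le\frac{C|u|}{\sqrt n}.$$
As $|e^{-x}-e^{-y}|\le|x-y|e^{-\min(x,y)}$, it follows that
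$$|q(u)-e^{-u^2/2}|\le Cn^{-1/2}(|u|+|u|^3)e^{-u^2/4}. \tag{2.2}$$

For $\phi\in\Theta$ with $|\phi-v|>\delta$, monotonicity gives $\kappa(\phi/v)\ge c$. By (2.1),
$$(1+\phi)^me^{-n\kappa(\phi/v)}\le Ce^{-(n-2m)\kappa(\phi/v)}\le Ce^{-cn}. \tag{2.3}$$
Since $|u|\le C\sqrt n(1+\phi)$ and $du=\sqrt{n/2}\,d\phi/v$, the integral of $(1+|u|^m)q(u)$ over $|\phi-v|>\delta$ is at most $Cn^{(m+1)/2}e^{-cn}$. In this region $|u|\ge c\sqrt n$, so the integral of $(1+|u|^m)e^{-u^2/2}$ is also exponentially small. With (2.2), this gives
$$\int(1+|u|^m)\,|q(u)-e^{-u^2/2}|\,du\le Cn^{-1/2}.$$
In particular $\int q=\sqrt{2\pi}+O(n^{-1/2})$, and division gives (b). The same estimate for $\int q$ shows that $dR_{n,v}/d\Lambda\le C\sqrt n\,e^{-n\kappa(\phi/v)}$. So (2.3) gives (a), with a smaller $c$. □

Let $\mathcal I_n=-\mathbb H_n''(\widehat\theta_n)=n/(2\widehat\theta_n^2)$ be the observed information. For Borel sets $B\subseteq\mathbb R$, put
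$$d_n(\phi)=(nI(\theta))^{1/2}(\phi-\widehat\theta_n),\qquad \mathcal J_n=\frac{\mathcal I_n}{nI(\theta)}-1=\frac{\theta^2}{\widehat\theta_n^2}-1,\qquad \Phi_m(B)=\int_By^m\Phi'(y)\,dy .$$
We can now give the Bernstein–von Mises theorem with its rate.

**Theorem 2.2.** *Assume (M) and (A), and let $m\ge0$ be an integer. For all $\theta\in K$ and large $n$, on the event $\mathcal M_{n,\theta}$ of Lemma 1.2,*
$$\sup_B\left|\int_{\{d_n\in B\}}d_n^m\,d\mathcal R_n-\Phi_m(B)-\frac{\mathcal J_n}2\big[\Phi_m(B)-\Phi_{m+2}(B)\big]\right|\le Cn^{-1/2}.$$

*Proof.* On $\mathcal M_{n,\theta}$ we have $|\mathcal J_n|\le Cn^{-1/4}\le1/2$. With $v=\widehat\theta_n$, we also have $d_n=u/\sqrt{1+\mathcal J_n}$. By Lemma 2.1(b), replacing the law of $u$ by the standard normal law changes the integral by at most $Cn^{-1/2}$, uniformly in $B$. The integral then becomes
$$\int_By^m\psi(\mathcal J_n,y)\,dy,\qquad \psi(j,y)=\sqrt{\frac{1+j}{2\pi}}\,e^{-(1+j)y^2/2}.$$
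For $|j|\le1/2$, Taylor's formula in $j$ gives
$$\Big|\psi(j,y)-\Big(1+\frac j2(1-y^2)\Big)\Phi'(y)\Big|\le Cj^2(1+y^4)e^{-y^2/4}.$$
Multiply by $|y|^m$, integrate, and use $\mathcal J_n^2\le Cn^{-1/2}$. □

## 3. Rate of Convergence of the Quasi-Bayes Estimator

Let $\overline\Theta$ be the closure of $\Theta$ in the compact space $[0,\infty]$. Let $D:\overline\Theta\times\Theta\to(-\infty,\infty]$ be the loss, and write $D_{10}$, $D_{20}$ for its first two derivatives in the first variable. We assume:

**(L1)** $D$ is lower semicontinuous, it is finite and continuous on $\Theta\times\Theta$, and $D(\phi,\phi)<D(\tau,\phi)$ for $\tau\ne\phi$.

**(L2)** $D(\theta,\cdot)$ is $\Lambda$-integrable for $\theta\in\Theta$. Each point of $\overline\Theta$ has a neighbourhood $U$ such that $\inf_{\tau\in U}D(\tau,\cdot)$ is bounded below by a $\Lambda$-integrable function.

**(L3)** $D_{10}$ and $D_{20}$ exist on $\Theta\times\Theta$. For $\theta\in\Theta$, the functions $D_{10}(\theta,\cdot)$ and $D_{20}(\theta,\cdot)$ are $\Lambda$-integrable, and $D_{20}(\theta,\theta)>0$.

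**(L4)** Each point of $\Theta$ has a neighbourhood $V$, a constant $C$ and a continuous $\Lambda$-integrable function $k$ such that, for $\tau,\tau'\in V$,
$$|D_{20}(\tau,\phi)-D_{20}(\tau,\phi')|\le C|\phi-\phi'|\qquad(\phi,\phi'\in V),$$
$$|D_{20}(\tau,\phi)-D_{20}(\tau',\phi)|\le k(\phi)|\tau-\tau'|\qquad(\phi\in\Theta).$$

These follow from the conditions of [2]: (L1) from the definition of a loss and (B1), (L2) from (B2), (L3) from (B3)(a), (B5) and (B6), and (L4) from (B7)(a) and (B8).

The posterior risk is
$$\rho_{n,v}(\tau)=\int D(\tau,\phi)\,R_{n,v}(d\phi).$$
A quasi-Bayes estimator $\widetilde\theta_n$ is any measurable choice of a minimizer of $\rho_{n,\widehat\theta_n}$ over $\overline\Theta$. It is defined arbitrarily if $\widehat\theta_n=0$.

We may assume that $D\ge0$ and $D(\phi,\phi)=0$. Indeed, by (L2) and compactness, $D(\phi,\phi)$ is bounded below by a $\Lambda$-integrable function, and it is bounded above by $D(\theta,\phi)$ for any fixed $\theta\in\Theta$. So it is $\Lambda$-integrable. Since $dR_{n,v}/d\Lambda$ is bounded, subtracting $D(\phi,\phi)$ from $D(\tau,\phi)$ changes neither the conditions nor the minimizers. Fatou's lemma now shows that $\rho_{n,v}$ is lower semicontinuous, so minimizers exist.

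**Proposition 3.1.** *Assume (A) and (L1)–(L4). For all $v\in K$ and large $n$, every minimizer $\tau$ of $\rho_{n,v}$ satisfies $|\tau-v|\le C/n$.*

*Proof.* Otherwise there is a sequence of triples $(n,v,\tau)$ with $n\to\infty$ and $n|\tau-v|\to\infty$. By compactness we may assume $v\to\theta_0\in K$ and $\tau\to\tau_0\in\overline\Theta$. We work far enough along this sequence and write $R=R_{n,v}$, $\rho=\rho_{n,v}$. By Lemma 2.1(a), for every neighbourhood $V$ of $\theta_0$ and every $\Lambda$-integrable $G$,
$$\int_{V^c}|G|\,dR=o(1/n). \tag{3.1}$$

We first show that $\tau_0=\theta_0$. The function $D(\theta_0,\cdot)$ is integrable, continuous and zero at $\theta_0$, so (3.1) gives $\rho(\theta_0)\to0$. If $\tau_0\ne\theta_0$, then (L1) gives $D\ge c>0$ on a neighbourhood $U\times V$ of $(\tau_0,\theta_0)$. Then $\rho(\tau)\ge cR(V)\to c$, which contradicts the minimality of $\tau$.

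By (L3) and (L4), choose a compact interval $V\subset\Theta$ centered at $\theta_0$ such that $D_{20}$ is Lipschitz and at least $c>0$ on $V\times V$, and
$$\sup_{\xi\in V}\big(|D_{10}(\xi,\phi)|+|D_{20}(\xi,\phi)|\big)\le G(\phi):=C\big(|D_{10}(\theta_0,\phi)|+|D_{20}(\theta_0,\phi)|+k(\phi)\big)$$
for all $\phi\in\Theta$. The function $G$ is $\Lambda$-integrable, and eventually $\tau,v\in V$. We have
$$|D_{10}(v,\phi)-(v-\phi)D_{20}(v,v)|\le C(\phi-v)^2+G(\phi)1_{V^c}(\phi). \tag{3.2}$$
For $\phi\in V$ this is the mean value theorem, since $D_{10}(\phi,\phi)=0$ by (L1). For $\phi\notin V$ it holds because $|\phi-v|$ is bounded away from zero.

As $\phi-v=v\sqrt{2/n}\,u$, Lemma 2.1(b) with $m=2$ shows that $\int(\phi-v)\,dR$ and $\int(\phi-v)^2dR$ are both $O(1/n)$. Hence (3.1) and (3.2) give
$$\int D_{10}(v,\phi)\,R(d\phi)=O(1/n).$$
Finally, by Taylor's formula,
$$D(\tau,\phi)-D(v,\phi)\ge(\tau-v)D_{10}(v,\phi)+\tfrac12(\tau-v)^2\big(c1_V(\phi)-G(\phi)1_{V^c}(\phi)\big).$$
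Integrating and using (3.1), we obtain
$$0\ge\rho(\tau)-\rho(v)\ge-\frac Cn|\tau-v|+\frac c4(\tau-v)^2 .$$
So $n|\tau-v|$ is bounded, a contradiction. □

**Theorem 3.2.** *Assume (M), (A) and (L1)–(L4). For all $\theta\in K$ and large $n$, we have $|\widetilde\theta_n-\widehat\theta_n|\le C/n$ on $\mathcal M_{n,\theta}$. Consequently, for every $r>0$,*
$$\sup_{\theta\in K}P_\theta\big\{|\widetilde\theta_n-\widehat\theta_n|>C/n\big\}=O(n^{-r}).$$

*Proof.* Apply Proposition 3.1 on a compact neighbourhood of $K$ with $v=\widehat\theta_n$, and then Lemma 1.2. □

**Theorem 3.3.** *Assume (M), (A) and (L1)–(L4). Then*
$$\sup_{\theta\in K}\sup_{x\in\mathbb R}\Big|P_\theta\big\{(nI(\theta))^{1/2}(\widetilde\theta_n-\theta)\le x\big\}-\Phi(x)\Big|\le Cn^{-1/2}.$$

*Proof.* We may take $n$ large. Let $F_n$ be the distribution function of $(nI(\theta))^{1/2}(\widehat\theta_n-\theta)$. By Theorem 3.2, the probability in question lies between
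$$F_n(x-Cn^{-1/2})-Cn^{-1}\quad\text{and}\quad F_n(x+Cn^{-1/2})+Cn^{-1}.$$
The result follows from Theorem 1.3, since $\Phi$ is Lipschitz. □

## Remarks

(1) Three formulas of [2] have been corrected.

* Formula (2.3) there gives a constant likelihood when $b=0$, so that the posterior would equal the prior. We use $e^{\mathbb H_n}$, as in (1.2) and (1.21) there.
* The quantity $\mathcal I_n$ is printed as $\sum(\Delta Y_i)^2$, which would force $\mathcal J_n\to-1$. We use the observed information, which is the role $\mathcal I_n$ plays in the proof of Theorem 2.4 there.
* Theorem 2.5 there has $+\frac12\mathcal J_n[\Phi_m+\Phi_{m+2}]$ in place of our $-\frac12\mathcal J_n[\Phi_m-\Phi_{m+2}]$. For $B=\mathbb R$ and $m=0$, this would give $|\mathcal J_n|\le Cn^{-1/2}$ with probability tending to one. That is impossible, since $\sqrt n\,\mathcal J_n$ converges in law to $\mathcal N(0,8)$ by Theorem 1.3. Our sign is the one obtained by expanding the ratio in the proof given in [2].

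(2) We read the moment conditions (1.41) and (1.42) of [2] as holding for every $p$, locally uniformly in $\theta$. They then imply (M), which uses only ordinary $L^p$ norms. Condition (A3) is a standing assumption in [2] and is needed for its Theorem 2.5, although that statement does not repeat it. The closure $\overline\Theta$ must include $\infty$ when $\Theta$ is unbounded: on $(0,\infty)$, the smooth loss $(\tau-\phi)^2e^{-\tau}$ admits no finite Bayes estimator. Conditions (A1), (A2), (A4), (B3)(b), (B4) and (B7)(b) of [2] are not assumed here, and the exceptional probability $o(n^{-1/2})$ is improved to $O(n^{-r})$ for every $r$.

(3) The posterior consistency rates in Theorems 2.2 and 2.3 of [2] come from the same computation. In the proof of Lemma 2.1, $q(u)\le Ce^{-u^2/4}$ for $|\phi-v|\le\delta$. Hence $R_{n,v}(|u|>a)\le C(e^{-a^2/4}+e^{-cn})$ for all $a\ge0$. On $\mathcal M_{n,\theta}$, take $a$ of order $\sqrt n$ and of order $\sqrt{\log n}$, respectively.

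(4) The order $1/n$ in Theorem 3.2 cannot be improved. For $\Theta=(0,\infty)$, quadratic loss and $\lambda(\phi)\propto\phi^{-4}e^{-1/\phi}$, the quasi-posterior is inverse gamma and $\widetilde\theta_n-\widehat\theta_n=(2-4\widehat\theta_n)/(n+4)$.
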